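\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\rdd}{\mathbb{R}^{d}}
\newcommand{\X}{\mathbb{X}_n}
\newcommand{\Y}{\mathbb{Y}_n}
\newcommand{\T}{\widetilde{T}_n}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\GS}{\mathrm{GS}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\conp}{\stackrel{\mathrm{p}}{\rightarrow}}
\DeclareMathOperator{\HD}{HD}
\DeclareMathOperator{\IRW}{IRW}
\DeclareMathOperator{\SMD}{SD}
\DeclareMathOperator{\med}{Med}
\DeclareMathOperator{\iqr}{IQR}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator*{\essinf}{ess\,inf}

\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{mech}{Mechanism}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
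\newtheorem{remark}{Remark}

\title{A short proof of consistency for differentially private\\ depth-based medians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Ramsay and Chenouri that depth-based medians drawn from the exponential mechanism are consistent. We compare the output with one independent draw from the prior. The normalizing constant cancels from this comparison, and consistency follows from Markov's inequality. No H\"older condition, rate of convergence or bound on the prior is needed. The original proof tacitly uses that the population median is a separated maximizer. We show that this is automatic for the depths considered there and necessary in general. The same argument covers general cost functions and the propose-test-release version of the mechanism. For the projection median, where the original statement needs a correction, we also replace the Bahadur representation by a reduction to finitely many directions.
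\end{abstract}

\begin{center}
\small\textbf{\textit{Keywords---}} Differential privacy, Depth function, Multivariate median, Exponential mechanism
\end{center}

\section{Introduction}
A published summary of a dataset can leak information about the people in it. Differential privacy \citep{DMNS} limits this leakage by randomizing the summary, and \citet{DL} showed that robust statistics often need little randomization. For multivariate location, natural robust statistics are the maximizers of depth functions, known as depth-based medians.

\citet{RC}, hereafter RC, privatize these medians with the exponential mechanism. Their main result is that the private median is consistent, even when the privacy parameter tends to zero. This is their Theorem 4, and its form for general cost functions is their Lemma 1. Their Theorems 5 and 6 carry it over to propose-test-release and to projection depth.

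Our proof rests on one identity. If $V$ has density $e^{-g}\pi/Z$ and $U$ is an independent draw from the prior $\pi$, then
\begin{equation}\label{eq:id}
\E\, e^{g(V)-g(U)}=Z^{-1}\cdot Z=1 .
\end{equation}
By Markov's inequality, the private median is therefore rarely much shallower than a blind guess from the prior. The guess is nearly deepest with a fixed positive probability. By independence, the private median must then be nearly deepest with probability tending to one. We use this to obtain the following.
\begin{itemize}
\item We prove both parts of RC's Theorem 4 in a few lines (Theorem \ref{thm:main}). The printed statement omits a separation condition used in its proof. Proposition \ref{prop:sep} shows that nothing is lost by stating it.
\item The same argument proves RC's Lemmas 1 and 2 and their Theorem 5 (Theorem \ref{thm:cost}).
\item We prove a corrected form of RC's Theorem 6 (Theorem \ref{thm:pd}), without Taylor expansions or Bahadur representations. This part is not needed for the main theorem.
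\end{itemize}

The closest earlier arguments are the utility lemma of \citet{MT}, the consistency proofs for Gibbs posteriors in the style of \citet{Sch} \citep{Mil,MS}, and the finite-sample bound of \citet[Theorem 11]{RJC} for private depth-based medians. Like RC's proof, they write the probability of a bad output as a ratio of two integrals, bound the numerator above, and bound the normalizing constant below. Here neither integral is estimated. The best of those arguments are already short, so the saving over them is much smaller than the saving over RC. They also show that RC's rate and smoothness assumptions can be relaxed, and our inequality \eqref{eq:main} is essentially the bound of McSherry and Talwar. What we contribute is the derivation. The relation $\E e^{g(V)}=1/Z$ is the identity behind the harmonic mean estimator of \citet{NR}.

For the projection median, \citet{RS} analyze a different mechanism and bound projected spacings when the projected densities are bounded below. Our spacing bound borrows the idea of sample compression for maximum-margin separators \citep{VC,LW}; see also \citet{BHMZ}.

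\section{Differential Privacy}
Let $\X=(X_1,\ldots,X_n)$ be a random sample from a distribution $F$ on $\rdd$, with empirical distribution $F_n$. Two samples are adjacent if they differ in one observation. Functions and suprema are taken to be measurable throughout.

\begin{definition}
A randomized statistic is $(\epsilon,\delta)$-differentially private if its laws $Q,Q'$ on any two adjacent samples satisfy $Q(B)\le e^\epsilon Q'(B)+\delta$ for all measurable $B$.
\end{definition}

Let $\phi_{\X}$ be a cost function on $\rdd$. Its local sensitivity at $\X$ is the supremum of $\norm{\phi_{\X}-\phi_{\Y}}_\infty$ over $\Y$ adjacent to $\X$. Its global sensitivity $\GS(\phi)$ is the supremum of this over $\X$.

\begin{mech}[\citealp{MT}]\label{mech:exp}
Fix a probability density $\pi$, the prior. Output a draw from the density proportional to $e^{-\lambda\phi_{\X}}\pi$, where $\lambda=\epsilon/(2\GS(\phi))$.
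\end{mech}

This is $(\epsilon,0)$-differentially private. When $\GS(\phi)$ is large, RC first test the sensitivity, following \citet{BA}. Let $A_\eta$ be the least number of observations that must be replaced to move $\phi_{\X}$ by more than $\eta$ in supremum norm, with $\infty-\infty=0$. For $0<\delta<1$, either let $W$ be standard Laplace, $a_\delta=1$ and $b_\delta=\log(2/\delta)$, or let $W$ be standard normal and $a_\delta^2=b_\delta=2\log(1.25/\delta)$.

\begin{mech}[RC]\label{mech:ptr}
Output $\perp$ if $A_\eta\le 1+(b_\delta-a_\delta W)/\epsilon$. Otherwise, output a draw from the density proportional to $\exp(-\epsilon\phi_{\X}/(2\eta))$.
\end{mech}

\section{Data Depth}
A depth function gives each point $v$ a score $\D(v;F)\ge0$ for its centrality under $F$. Let $X\sim F$, let $u$ range over unit vectors, and let $\nu$ be the uniform distribution on them. RC apply Mechanism \ref{mech:exp}, with cost $-\D(\cdot;F_n)$, to the halfspace, integrated rank-weighted and simplicial depths:
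\begin{align*}
\HD(v;F)&=\inf_u\Pr(X^\top u\le v^\top u),\\
\IRW(v;F)&=\int\min\{\Pr(X^\top u\le v^\top u),\Pr(X^\top u\ge v^\top u)\}\,d\nu(u),\\
\SMD(v;F)&=\Pr(v\in\conv\{X_1,\ldots,X_{d+1}\}).
\end{align*}
They apply Mechanism \ref{mech:ptr} to the projection median \citep{Zuo}. Writing $F_u$ for the law of $X^\top u$, this median minimizes the outlyingness
\[
O_2(v;F)=\sup_u\frac{|v^\top u-\med(F_u)|}{\iqr(F_u)}.
\]
The sample version $O_2(v;\X)$ uses the sample median and quartiles. We need one more standard notion.

\begin{definition}
A function $\phi\ge0$ with $\phi(\theta)=0$ is separated at $\theta$ if, for every $R>0$,
\[
\gamma(R)=\essinf_{\norm{v-\theta}>R}\phi(v)>0,
\]
where the essential infimum is with respect to Lebesgue measure.
\end{definition}

\section{Private Multivariate Medians}
We begin with the tail bound given by \eqref{eq:id}.

\begin{lem}\label{lem:key}
Let $\pi$ be a probability density, and let $g\colon\rdd\to(-\infty,\infty]$ satisfy $0<Z=\int e^{-g}\pi<\infty$. If $U$ and $V$ are independent with densities $\pi$ and $e^{-g}\pi/Z$, then $\Pr(g(V)-g(U)\ge t)\le e^{-t}$ for all $t$.
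\end{lem}

The main theorem follows directly.

\begin{theorem}\label{thm:main}
Suppose that $\GS(\D)=C(\D)/n$, that $\Delta_n=\sup_v|\D(v;F_n)-\D(v;F)|\conp0$, and that $\D(\cdot;F)$ attains its maximum $\rho<\infty$ at $\theta$. Put $\phi=\rho-\D(\cdot;F)$. Let $\T$ be the output of Mechanism \ref{mech:exp} with cost $\phi_n=\rho-\D(\cdot;F_n)$ and parameter $\epsilon_n$, so that $\lambda_n=n\epsilon_n/(2C(\D))$.
\begin{enumerate}
\item If $n\epsilon_n\to\infty$, $\phi$ is continuous at $\theta$ and separated at $\theta$, and $\pi$ is positive near $\theta$, then $\T\conp\theta$.
\item If $n\epsilon_n\to K<\infty$, then the law of $\T$ converges in total variation to the law with density proportional to $\exp(-K\phi/(2C(\D)))\,\pi$.
\end{enumerate}
\end{theorem}

RC assume in addition that $\Delta_n=o_p(n^{-s})$, that $\phi$ is H\"older continuous at $\theta$, that $\pi$ is bounded and, in part 1, that $\epsilon_n=O(n^{r'})$ with $r'<s-1$. None of this is needed.

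On the other hand, their statement omits three things that appear in their proof. The first is the factor $\pi$ in part 2, without which the limit is not integrable. The second is $n\epsilon_n\to\infty$, which is necessary by part 2 applied along a subsequence. The third is separation. RC deduce it from uniqueness of the minimizer, but $\phi(v)=|v|/(1+v^2)$ shows that it does not follow. The next result shows that their theorem holds with no separation hypothesis for all three of their depths, and that it is false whenever separation fails.

\begin{prop}\label{prop:sep}
In the setting of Theorem \ref{thm:main}, let $\theta$ be the only maximizer of $\D(\cdot;F)$.
\begin{enumerate}
\item If $\D(\cdot;F)$ is upper semicontinuous and tends to $0$ as $\norm{v}\to\infty$, then $\phi$ is separated at $\theta$. This applies to $\HD$, $\IRW$ and $\SMD$, for every $F$.
\item If $\phi$ is not separated at $\theta$, there is a bounded, positive prior for which $\T$ is inconsistent whenever $\lambda_n\Delta_n\conp0$. In particular, it is inconsistent under RC's rate assumptions.
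\end{enumerate}
\end{prop}

We next turn to general cost functions. As in RC's Lemma 1, the limiting cost may be random. We also allow infinite costs and relative errors, which arise for the projection median.

\begin{theorem}\label{thm:cost}
Let $\phi_n\colon\rdd\to(-\infty,\infty]$ and $\phi\colon\rdd\to[0,\infty)$ be random functions such that
\begin{equation}\label{eq:lower}
\phi_n-\phi\ge-\Delta_n(1+\phi)\quad\text{on }\rdd,\qquad\text{where }0\le\Delta_n\conp0 .
\end{equation}
Given these functions, let $V_n$ have density proportional to $e^{-\lambda_n\phi_n}\pi$, where $\lambda_n>0$ and $\pi$ is a probability density.
\begin{enumerate}
\item Suppose that $\phi$ is almost surely continuous at $\theta$ and separated at $\theta$. Suppose also that $\pi(v)>0$ and $\phi_n(v)\conp\phi(v)$ for each $v$ in a neighborhood $G$ of $\theta$. If $\lambda_n\to\infty$, then $V_n\conp\theta$.
\item Suppose that $\phi_n(v)\conp\phi(v)$ for each $v\in\rdd$. If $\lambda_n\to\lambda<\infty$, then the conditional density of $V_n$ converges in $L^1$, in probability, to the density proportional to $e^{-\lambda\phi}\pi$.
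\end{enumerate}
Both parts also hold for $\pi\equiv1$, provided that $\int e^{-c\phi}<\infty$ for all $c>0$ and, in part 2, $\lambda>0$.
\end{theorem}

All the convergence assumptions hold if $\norm{\phi_n-\phi}_\infty\conp0$. This gives RC's Lemma 1, with separation made explicit, and their Lemma 2. Their Theorem 5 concerns Mechanism \ref{mech:ptr} and assumes that the probability of $\perp$ tends to zero, so it is the case $\pi\equiv1$, $\lambda_n=\epsilon_n/(2\eta_n)$.

For the projection median, the probability of $\perp$ has to be bounded. This requires control of the spacings of the projected sample in all directions at once. It suffices to examine $n^{2d+2}$ directions, each depending on at most $2d+2$ observations. Let $X_{(i),u}$ be the $i$th smallest of $X_1^\top u,\ldots,X_n^\top u$.

\begin{lem}\label{lem:dir}
For $I=(a_0,b_0,\ldots,a_d,b_d)\in\{1,\ldots,n\}^{2d+2}$, let $u_I$ be the direction of the point of $\conv\{X_{a_l}-X_{b_l}\colon 0\le l\le d\}$ nearest the origin, or a fixed unit vector if that point is the origin. Then, for all $i<j$, the spacing $X_{(j),u}-X_{(i),u}$ is maximized over unit vectors $u$ at some $u_I$.
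\end{lem}

Let $\xi_{p,u}$ be the $p$th quantile of $F_u$. We read RC's condition on these quantiles as two-sided and uniform in $u$. That is, for some $q>0$ and each $p\in\{1/4,1/2,3/4\}$,
\begin{equation}\label{eq:Q}
F_u(\xi_{p,u}+h)-p=M\sgn(h)|h|^q\,\bigl(1+O(|h|^{q/2})\bigr)\qquad\text{as }h\to0,\text{ uniformly in }u.
\end{equation}
We allow $M$ to depend on $p$ and $u$, within a compact subset of $(0,\infty)$. Put $w_n=(\log n/n)^{3/(4\max\{q,1\})}$.

\begin{theorem}\label{thm:pd}
Suppose that \eqref{eq:Q} holds, $\sup_u|\med(F_u)|<\infty$, $0<\inf_u\iqr(F_u)\le\sup_u\iqr(F_u)<\infty$, and $\theta$ is the only minimizer of $O_2(\cdot;F)$. Let $\liminf M_n>\norm{\theta}$. Let $\T$ be the output of Mechanism \ref{mech:ptr} with cost $O_2(v;\X)$ for $\norm{v}<M_n$ and $\infty$ elsewhere. If
\begin{equation}\label{eq:rates}
\log(2/\delta_n)/\epsilon_n=o\bigl(n^{1/4}(\log n)^{3/4}\bigr)\qquad\text{and}\qquad M_nw_n=o(\eta_n),
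\end{equation}
then $\Pr(\T={\perp})\to0$. Whenever $\Pr(\T={\perp})\to0$, the following hold.
\begin{enumerate}
\item If $\epsilon_n/\eta_n\to\infty$, then $\T\conp\theta$.
\item If $\epsilon_n/\eta_n\to K\in(0,\infty)$ and $M_n\to\infty$, then $\T$ converges in distribution to the law with density proportional to $\exp(-KO_2(v;F)/2)$.
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:rates}
RC's assumptions imply the first condition in \eqref{eq:rates}. In place of the second, they take $\eta_n\propto n^{r-3/4}\log n$ with $r>0$ and $M_n=o(n^{1/2})$, leaving the lower bounds on $M_n$ and $\epsilon_n/\eta_n$ implicit. For $q\le1$, the second condition then holds if $M_n=O(n^r)$. This is automatic in part 2, where their assumptions force $r\ge1/2$.

In part 1 some further restriction is unavoidable. Take $F$ uniform on $[0,1]$, $\delta_n=1/n$, $\epsilon_n=n^{-1/4}\log n$, $\eta_n=n^{-5/12}\log n$ and $M_n=n^{5/12}$, which meet all of RC's conditions. Move $k=\lceil n^{1/5}\rceil$ points from between the median and the upper quartile to the far right. The median is unchanged and the interquartile range grows by $(1+o_p(1))k/n$. The cost at $M_n/2$ thus changes by order $n^{-23/60}$, which is much larger than $\eta_n$. The test threshold is of order $n^{1/4}$, much larger than $k$, so $\Pr(\T={\perp})\to1$.
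\end{remark}

\begin{remark}
Our results concern accuracy. RC's privacy proof for Mechanism \ref{mech:ptr} takes $A_\eta$ to have sensitivity one, and this can fail. For the cost $|v-\med(\X)|$ and a sample with $l$ points at each of $\pm\eta$ and one at $0$, we have $A_\eta=l+1$, while moving the middle point to $\eta$ gives $A_\eta=1$. Following \citet{DL}, one can instead test one plus the number of replacements needed to make the local sensitivity exceed $\eta$. This statistic has sensitivity one and is at least $A_{\eta/2}$ by the triangle inequality. Theorem \ref{thm:pd} therefore holds for it too.
\end{remark}

\section{Concluding Remarks}
Consistency of a private depth-based median follows from comparing it with one draw from the prior. Under the hypotheses of Theorem \ref{thm:main}(1) on the depth and the prior, the median is consistent exactly when $n\epsilon_n\to\infty$. For the projection median, most of the remaining work lies in showing that the test is passed. Condition \eqref{eq:rates} suffices for this and cannot simply be dropped, but we do not claim that it is the weakest such condition.

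\begin{thebibliography}{99}
\bibitem[Bousquet et al.(2020)]{BHMZ} Bousquet, O., Hanneke, S., Moran, S., and Zhivotovskiy, N. (2020). Proper learning, Helly number, and an optimal SVM bound. In \emph{Conference on Learning Theory}. arXiv:2005.11818.
\bibitem[Brunel and Avella-Medina(2020)]{BA} Brunel, V.-E. and Avella-Medina, M. (2020). Propose, test, release: Differentially private estimation with high probability. arXiv:2002.08774.
\bibitem[Dwork and Lei(2009)]{DL} Dwork, C. and Lei, J. (2009). Differential privacy and robust statistics. In \emph{ACM Symposium on Theory of Computing}, 371--380.
\bibitem[Dwork et al.(2006)]{DMNS} Dwork, C., McSherry, F., Nissim, K., and Smith, A. (2006). Calibrating noise to sensitivity in private data analysis. In \emph{Theory of Cryptography}, 265--284.
\bibitem[Littlestone and Warmuth(1986)]{LW} Littlestone, N. and Warmuth, M. (1986). Relating data compression and learnability. Technical report, University of California, Santa Cruz.
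\bibitem[Martin and Syring(2022)]{MS} Martin, R. and Syring, N. (2022). Direct Gibbs posterior inference on risk minimizers: construction, concentration, and calibration. arXiv:2203.09381.
\bibitem[McSherry and Talwar(2007)]{MT} McSherry, F. and Talwar, K. (2007). Mechanism design via differential privacy. In \emph{IEEE Symposium on Foundations of Computer Science}, 94--103.
\bibitem[Miller(2021)]{Mil} Miller, J. W. (2021). Asymptotic normality, concentration, and coverage of generalized posteriors. \emph{Journal of Machine Learning Research}, 22. arXiv:1907.09611.
\bibitem[Newton and Raftery(1994)]{NR} Newton, M. A. and Raftery, A. E. (1994). Approximate Bayesian inference with the weighted likelihood bootstrap. \emph{Journal of the Royal Statistical Society, Series B}, 56:3--48.
\bibitem[Ramsay and Chenouri(2021)]{RC} Ramsay, K. and Chenouri, S. (2021). Differentially private depth functions and their associated medians. arXiv:2101.02800.
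\bibitem[Ramsay et al.(2022)]{RJC} Ramsay, K., Jagannath, A., and Chenouri, S. (2022). Differentially private multivariate medians. arXiv:2210.06459.
\bibitem[Ramsay and Spicker(2023)]{RS} Ramsay, K. and Spicker, D. (2023). Differentially private projection-depth-based medians. arXiv:2312.07792.
\bibitem[Schwartz(1965)]{Sch} Schwartz, L. (1965). On Bayes procedures. \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete}, 4:10--26.
\bibitem[Vapnik and Chervonenkis(1974)]{VC} Vapnik, V. and Chervonenkis, A. (1974). \emph{Theory of Pattern Recognition}. Nauka, Moscow.
\bibitem[Zuo(2003)]{Zuo} Zuo, Y. (2003). Projection-based depth functions and associated medians. \emph{Annals of Statistics}, 31:1460--1490.
\end{thebibliography}

\section{Proofs}
The first two proofs are the whole argument for the main theorem.

\begin{proof}[Proof of Lemma \ref{lem:key}]
We have $\E e^{g(V)}=Z^{-1}\int_{\{g<\infty\}}\pi\le Z^{-1}$ and $\E e^{-g(U)}=Z$. By independence $\E e^{g(V)-g(U)}\le1$, and Markov's inequality applies.
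\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Draw $U$ from $\pi$, independently of $(\X,\T)$, and fix $t>0$. If $\phi(\T)\ge4t$, $\phi(U)\le t$ and $\Delta_n\le t$, then $\phi_n(\T)-\phi_n(U)\ge t$. Independence and Lemma \ref{lem:key}, applied given $\X$ with $g=\lambda_n\phi_n$, yield
\begin{equation}\label{eq:main}
\Pr\bigl(\phi(\T)\ge4t\bigr)\,\Pr\bigl(\phi(U)\le t\bigr)\le e^{-\lambda_nt}+\Pr(\Delta_n>t).
\end{equation}
In part 1 the right side tends to zero. The second factor on the left is a positive constant, since $\phi\le t$ and $\pi>0$ near $\theta$. Taking $4t=\gamma(R)$, and recalling that $\T$ has a density, we get $\Pr(\norm{\T-\theta}>R)\to0$.

In part 2, put $\lambda=K/(2C(\D))$. The exponents $\lambda_n\phi_n$ and $\lambda\phi$ differ everywhere by at most $\kappa_n=\lambda_n\Delta_n+|\lambda_n-\lambda|\rho\conp0$. So the conditional density of $\T$ is within a factor $e^{2\kappa_n}$ of the claimed limit. Their total variation distance is bounded and tends to zero in probability, hence also in mean.
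\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sep}]
For part 1, uniqueness gives $\rho>0$. The set $\{v\colon\norm{v-\theta}\ge R,\ \D(v;F)\ge\rho/2\}$ is compact. If it is nonempty, the depth attains a maximum on it, which is less than $\rho$. Thus $\gamma(R)>0$.

The three depths are built from indicators of closed sets of points $v$ by infima and averages. Both operations preserve upper semicontinuity, the second by Fatou's lemma. The depths vanish at infinity because
\[
\HD(v;F)\le\IRW(v;F)\le\int\Pr(\norm{X}\ge\norm{v}\,|u_1|)\,d\nu(u),\qquad \SMD(v;F)\le(d+1)\Pr(\norm{X}\ge\norm{v}),
\]
where $u_1$ is the first coordinate of $u$ and we used the rotation invariance of $\nu$.

For part 2, let $\gamma(R)=0$ and $A=\{v\colon\norm{v-\theta}>R\}$, and let $f$ be the standard normal density. Then $m(t)=\int_{A\cap\{\phi\le t\}}f$ lies in $(0,1]$ for every $t>0$. Take $\pi$ proportional to $f$ on $A\cup\{\theta\}$ and to $m(\phi)f$ elsewhere. Since $e^{-\lambda t}m(t)\le\int_Ae^{-\lambda\phi}f$ for all $\lambda,t\ge0$,
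\[
\int_{A^c}e^{-\lambda\phi}m(\phi)f\le\int_Ae^{-\lambda\phi}f .
\]
So $A$ carries at least half the mass of $e^{-\lambda_n\phi}\pi$. Replacing $\phi$ by $\phi_n$ gives $\Pr(\T\in A\mid\X)\ge e^{-2\lambda_n\Delta_n}/2\conp1/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cost}]
We allow the density $\pi$ to depend on $\phi$, though not on $n$. Given the random functions, draw $U$ from $\pi$ independently of $V_n$. By Fubini's theorem and dominated convergence, $\phi_n(U)\conp\phi(U)$ on $\{U\in G\}$, where $G=\rdd$ in part 2.

For part 1, fix $t>0$ and let $B=\{v\in G\colon\phi(v)\le t\}$. On the event $\{\phi(V_n)\ge3t,\ U\in B,\ \Delta_n\le1\}$ we have $\phi_n(V_n)\ge3t-\Delta_n(1+3t)$ and $\phi_n(U)\le t+o_p(1)$. Lemma \ref{lem:key} gives
\[
\E\Bigl[\ind{\phi(V_n)\ge3t}\int_B\pi\Bigr]\le\Pr\bigl(\phi_n(V_n)-\phi_n(U)\ge t\bigr)+o(1)\le e^{-\lambda_nt}+o(1).
\]
The variable $\int_B\pi$ is almost surely positive and does not depend on $n$, so $\phi(V_n)\conp0$. The same two properties hold for $\gamma(R)$, so $\Pr(\norm{V_n-\theta}>R)\le\Pr(\phi(V_n)\ge\gamma(R))\to0$.

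For part 2, \eqref{eq:lower} gives $\phi_n\ge-1$ when $\Delta_n\le1$. By bounded convergence,
\[
\E\bigl[\ind{\Delta_n\le1}\,|e^{-\lambda_n\phi_n(U)}-e^{-\lambda\phi(U)}|\bigr]\to0 .
\]
Hence $\int|e^{-\lambda_n\phi_n}-e^{-\lambda\phi}|\,\pi\conp0$, and normalizing gives the claim.

For $\pi\equiv1$, fix $0<c<\lim\lambda_n$ and write, for large $n$,
\[
e^{-\lambda_n\phi_n}=e^{-(\lambda_n-c)\psi_n}\,e^{-c\phi},\qquad \psi_n=\phi+\frac{\lambda_n}{\lambda_n-c}(\phi_n-\phi).
\]
The case already proved applies to $\psi_n$, $\lambda_n-c$ and the prior proportional to $e^{-c\phi}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:dir}]
Fix $u$ with spacing $s>0$. Let $L$ index the $i$ lowest observations in direction $u$, and $H$ the $n-j+1$ highest. Let $z$ be the point of $C=\conv\{X_a-X_b\colon a\in H,\ b\in L\}$ nearest the origin. Every $y\in C$ has $y^\top u\ge s$, so $\norm{z}\ge s$. Every $y\in C$ also has $y^\top z\ge\norm{z}^2$. Thus, in direction $z/\norm{z}$, each observation of $H$ exceeds each observation of $L$ by at least $s$, and the spacing there is at least $s$. By Carath\'eodory's theorem, $z$ lies in the convex hull of $d+1$ of the differences, with repetition allowed. It is also the nearest point of that smaller hull, so $z/\norm{z}=u_I$ for some $I$.
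\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pd}]
Put $\tau=(\log n/n)^{1/2}$ and $k=\lceil n\tau^{3/2}\rceil$. For $p\in\{1/4,1/2,3/4\}$, let $i=\lceil np\rceil-k$ and $j=\lceil np\rceil+k+1$. If $\Y$ differs from $\X$ in at most $k$ observations, then its sample $p$th quantile in direction $u$ lies in $[X_{(i),u},X_{(j),u}]$. This includes the usual sample median. We claim that
\begin{equation}\label{eq:claims}
\sup_u|X_{(i),u}-\xi_{p,u}|\conp0\qquad\text{and}\qquad\sup_u\,(X_{(j),u}-X_{(i),u})=O_p(w_n).
\end{equation}

Almost surely $F_n\to F$ weakly. On this event, if $u_n\to u$, the projections of both $F_n$ and $F$ along $u_n$ converge weakly to $F_u$. By \eqref{eq:Q} the $p$th quantile of $F_u$ is unique, so $X_{(i),u_n}$ and $\xi_{p,u_n}$ both tend to $\xi_{p,u}$. Compactness of the sphere gives the first claim.

For the second, put $m=2d+2$ and $N=n-m$. Fix $I$ and condition on $m$ observations that include those indexed by $I$. Then $u=u_I$ is fixed, and the other $N$ projections can be represented as $F_u^{-1}(\zeta_l)$ for independent uniform variables $\zeta_l$. Deleting $m$ points lowers each rank by at most $m$, so
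\begin{equation}\label{eq:gap}
X_{(j),u}-X_{(i),u}\le F_u^{-1}(\zeta_{(j)})-F_u^{-1}(\zeta_{(i-m)}).
\end{equation}
The binomial Chernoff bounds give $\Pr(|N\zeta_{(l)}-l|>xl)\le2e^{-lx^2/4}$ for $0<x\le1$. Apply this with $x^2=4(m+1)(\log n)/l$ to $l=i-m$, $l=j$ and $l=j-i+m$, noting that $\zeta_{(j)}-\zeta_{(i-m)}$ has the law of $\zeta_{(j-i+m)}$. Outside an event of probability $6n^{-m-1}$, both $\zeta_{(j)}$ and $\zeta_{(i-m)}$ are $p+O(\tau)$, and they differ by $O(\tau^{3/2})$. Inverting \eqref{eq:Q} gives, uniformly in $u$,
\[
F_u^{-1}(p+t)=\xi_{p,u}+\sgn(t)|t/M|^{1/q}+O(|t|^{1/q+1/2})\qquad\text{as }t\to0.
\]
The middle term is H\"older continuous on $[-1,1]$ with exponent $1/\max\{q,1\}$, and $\tau^{1/q+1/2}\le w_n$. So \eqref{eq:gap} is $O(w_n)$, with a nonrandom constant independent of $I$. A union bound over the $n^m$ tuples and Lemma \ref{lem:dir} prove the second claim.

Now let $P,P'$ be distributions or samples whose medians and quartiles differ by at most $w$ in every direction. Suppose every projected interquartile range of $P'$ is at least $c>0$, and every one of $P$ is positive. The elementary inequality
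\[
\left|\frac{|x-\mu'|}{\sigma'}-\frac{|x-\mu|}{\sigma}\right|\le\frac{|\mu'-\mu|}{\sigma'}+\frac{|x-\mu|}{\sigma}\,\frac{|\sigma'-\sigma|}{\sigma'}
\]
gives, much as in \citet{Zuo},
\begin{equation}\label{eq:pert}
|O_2(v;P')-O_2(v;P)|\le(2w/c)\,\bigl(1+O_2(v;P)\bigr)\qquad\text{for all }v.
\end{equation}
Take $c=\inf_u\iqr(F_u)/2$. By \eqref{eq:claims}, with probability tending to one, $\X$ and all the samples $\Y$ above have projected interquartile ranges at least $c$. We may ignore the complementary event. Applying \eqref{eq:pert} to $(F,\X)$ gives
\begin{equation}\label{eq:rel}
\sup_v\frac{|O_2(v;\X)-O_2(v;F)|}{1+O_2(v;F)}\conp0 .
\end{equation}

The function $O_2(\cdot;F)$ is finite and Lipschitz, so $\sup_{\norm{v}<M_n}O_2(v;\X)=O_p(M_n)$. Applying \eqref{eq:pert} to $(\X,\Y)$ now shows that up to $k$ replacements move the truncated cost by $O_p(M_nw_n)$, uniformly in $\Y$. Under \eqref{eq:rates} this is $o_p(\eta_n)$, so $\Pr(A_{\eta_n}>k)\to1$. The test threshold is $1+O_p(\log(2/\delta_n)/\epsilon_n)=o_p(k)$. Hence $\Pr(\T={\perp})\to0$.

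Finally, subtract $O_2(\theta;F)$ from $O_2(\cdot;F)$ and from the truncated cost, and call the results $\phi$ and $\phi_n$. Choosing $u=v/\norm{v}$ in the definition of $O_2$ shows that $\phi$ grows at least linearly. As $\phi$ is continuous and vanishes only at $\theta$, it is separated at $\theta$, and $e^{-t\phi}$ is integrable for every $t>0$. By \eqref{eq:rel}, condition \eqref{eq:lower} holds, and $\phi_n(v)\conp\phi(v)$ whenever $\norm{v}<\liminf M_n$. Theorem \ref{thm:cost} with $\pi\equiv1$ and $\lambda_n=\epsilon_n/(2\eta_n)$ gives both parts.
\end{proof}

\end{document}
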